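# Turbo-Aggregate Revisited: A Short Proof of Robustness, Privacy and $O(N\log N)$ Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure aggregation lets a server add up the models of many users without seeing any one of them. So, Güler and Avestimehr introduced Turbo-Aggregate for this task. Their main theorem states that, with $N$ users, it tolerates any dropout rate below $50\%$ and up to $(0.5-\epsilon)N$ colluding users, at an overhead of $O(N\log N)$. We give a short proof that uses only Lagrange interpolation and the binomial theorem. One estimate covers both dropouts and collusion, one substitution proves privacy, and fast polynomial arithmetic is not needed. The proof also closes a gap in the original argument. The protocol leaves its evaluation points unspecified, and some choices expose individual models to the server and a single user. One public coin toss per group member gives a safe choice, with high probability, over every field on which the protocol is defined.

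## I. Introduction

In federated learning, users train models on their own data and a server combines the results. A local model can betray the data behind it, so the models are added by a *secure aggregation* protocol. Such a protocol must cope with users who drop out and with users who collude with the server. The protocol of Bonawitz et al. [2] does so at a cost quadratic in the number $N$ of users. Turbo-Aggregate [1] lowers the cost to $O(N\log N)$ by passing a running sum along a chain of random groups of logarithmic size.

This paper gives a new proof of the main result on Turbo-Aggregate, [1, Theorem 1]. The proof has three features:

1. It is self-contained. It imports no concentration inequality, no property of the Kullback–Leibler (KL) distance and no fast algorithm.
2. It obtains robustness and privacy from one event and one union bound, for the full range of parameters.
3. It proves privacy as an exact equality between distributions of the coalition's entire view, including the messages of delayed users.

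The proof is built around one object. Each masked model is the mean of a random polynomial over certain points. We look for a polynomial $h$ that has mean $1$ and vanishes at all points held by colluders. Adding multiples of $h$ then changes the models invisibly. Suppose a group of size $2m$ has $X$ colluders and $D$ dropouts. For a suitable constant $\lambda>1$, the chance that there is no such $h$ is at most $\lambda^{X-m}$, and the chance that decoding fails is at most $\lambda^{D-m}$. The same binomial expansion bounds the expectation of both.

## II. Related Work

The closest work is [1], which contains the only earlier proof of this theorem known to us. The protocol, its correctness identity, the message count and the plan of a union bound over logarithmic groups all come from there.

Other work obtains related guarantees with different protocols. Bell et al. [5] use pseudorandom pairwise masks on a graph of logarithmic degree. Stevens, Near and Skalka [6] use Shamir sharing in small groups, and hide the group sums with a second partition. FastSecAgg [7] and SwiftAgg [8] protect against every coalition up to a given size, but use quadratic total communication when that size is linear in $N$.

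Our three techniques are classical, and we prove what we need of each. The binomial expansion is Chvátal's argument for the hypergeometric tail [9]. Its extension to other dependent variables appears in [10], [11], and [12] is a survey. The coin-toss count is a form of Odlyzko's observation that a subspace contains few vertices of a cube [13]. Translating by a vector that the coalition cannot see is the standard privacy argument for linear secret sharing [14]. Random evaluation points have also been used to make Shamir sharing resilient to leakage [15]. Our contribution is to combine these into a single short argument for Turbo-Aggregate.

## III. System Model

### A. Basic Aggregation Model

User $i\in[N]$ holds a model $\mathbf x_i\in\mathbb F_q^d$, and the server wants the sum of the surviving users' models. Users drop independently with probability $p$. A dropped user receives its messages but sends nothing in time to be used.

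All parties follow the protocol. A set of at most $T$ users, fixed independently of the dropouts and the protocol's randomness, colludes with the server. The other users are *honest*. Channels between parties are private. This is the setting of the analysis in [1].

### B. Key Parameters

The *configuration* of a run consists of the groups, the evaluation points and the dropouts. The coalition's *view* consists of the configuration, its own models and randomness, and all messages addressed to it. We include messages from dropped users, since these may arrive late.

1. *Robustness guarantee:* A configuration is robust if the server outputs the sum of the surviving users' models.

2. *Privacy guarantee:* The requirement in [1] is that no individual honest model be revealed, which we make precise as follows. A configuration is private if, starting from any assignment of models, any one honest model can be replaced by any vector, and the other honest models adjusted, without changing the distribution of the view.

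3. *Aggregation overhead:* As in [1, Appendix C], the overhead $C$ is the total communication plus the computation time, with the members of a group computing in parallel. The dimension $d$ is fixed, and field operations have unit cost.

### C. The Existing Proof

The proof in [1] treats the three guarantees separately. For robustness it applies Hoeffding's bound [3], in KL form, to a binomial variable, and follows this with a union bound and a limit computation. For privacy it repeats these steps with Hoeffding's bound for a hypergeometric variable. For the overhead it invokes fast polynomial evaluation [4].

That proof also asserts that fewer than half of a group cannot learn a model. Appendix A shows that this fails for some evaluation points that the protocol permits. A complete proof must therefore say how the points are chosen.

## IV. The Turbo-Aggregate Protocol

We restate the protocol of [1] in terms of polynomials. That paper leaves open the distribution of the additive masks, the choice of the final group and the evaluation points. We take the first two to be uniform and choose the third by coin tosses. No step or message is changed.

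### A. Groups and evaluation points

The users are partitioned uniformly at random into ordered groups $G_1,\dots,G_L$ of sizes $N_1,\dots,N_L$. Let $\mathcal U_l\subseteq G_l$ be the survivors of group $l$. The final group $G_{L+1}$ is a uniform ordered sample of $N_{L+1}=N_1$ survivors, or of all users if too few survive. Its members may again drop, independently with probability $p$. By symmetry, each of the $L+1$ groups is a uniform ordered sample of the users.

The protocol is defined whenever $q\ge 2N_l$ and $N_l\ne0$ in $\mathbb F_q$ for all $l$. In group $l$, fix any $N_l$ disjoint pairs of field elements, one for each position $j$. An independent public fair coin decides which element of pair $j$ is $\alpha_j$ and which is $\beta_j$. We omit the group index from these points.

For a polynomial $f$ of degree less than $N_l$, the *share* of member $j$ is $(f(\alpha_j),f(\beta_j))$, and the *mean* of $f$ is
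$$M_l(f)=\frac1{N_l}\sum_{j\in[N_l]}f(\alpha_j).$$

### B. Masking and coding

The server sends each user $i$ an independent random mask $\mathbf u_i$. For $l\le L$, user $i\in G_l$ draws $f_i$ uniformly from the polynomials with coefficients in $\mathbb F_q^d$ that have degree less than $N_{l+1}$ and satisfy
$$M_{l+1}(f_i)=\mathbf x_i+\mathbf u_i. \tag{1}$$
It sends each member of $G_{l+1}$ that member's share of $f_i$. The values $f_i(\alpha_j)$ are the masked models of [1, Eq. (5)], and the values $f_i(\beta_j)$ are the encoded models of [1, Eq. (10)].

### C. Aggregation and the final stage

Define
$$g_1=0,\qquad g_{l+1}=M_l(g_l)+\sum_{i\in\mathcal U_l}f_i\qquad(l\in[L]). \tag{2}$$
Each survivor of $G_l$ sends its share of $g_l$ to every member of $G_{l+1}$. The recipients interpolate $g_l$ and compute their own shares of $g_{l+1}$ from (2). The survivors of $G_{L+1}$ send their shares to the server, which interpolates $g_{L+1}$ and outputs
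$$M_{L+1}(g_{L+1})-\sum_{l\in[L]}\sum_{i\in\mathcal U_l}\mathbf u_i. \tag{3}$$

## V. Theoretical Guarantees of Turbo-Aggregate

Fix $p<0.5$ and $\epsilon>0$, and put
$$\rho=\max\left\{p,\ \tfrac12-\epsilon,\ \tfrac13\right\},\qquad \theta=2\sqrt{\rho(1-\rho)}<1,\qquad n=\left\lceil\frac{\log N}{\log(1/\theta)}\right\rceil .$$
Then $n=\Theta(\log N)$ and $\theta^n\le1/N$. We take $N$ large enough that $N\ge4n$.

**Theorem 1.** *Run Turbo-Aggregate with any group sizes $n\le N_l\le2n$, over any field on which it is defined. Let the dropout rate be $p$, and let up to $T=(0.5-\epsilon)N$ users collude with the server. With probability at least $1-6/n$, which tends to $1$ as $N\to\infty$, the following hold together:*

1. *The configuration is robust.*
2. *The configuration is private. Moreover, the distribution of the view depends on the honest models only through the $L$ sums over the honest survivors of each group.*
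3. *The aggregation overhead is $C=O(N\log N)$.*

**Remark 1.** Partial aggregates do leak in this protocol, as noted in [1, Section V-A], so the sums in part 2 cannot be replaced by the overall sum.

**Remark 2.** For any prime $q>4n$, one may use groups of size $n$ and add the leftover users to one group.

*Proof.* See Appendix B. ∎

The original theorem does not specify a group size, but its proof uses $\frac1c\log N$, where $c$ is the KL distance from $1/2$ to $\max\{p,T/N\}$. When this maximum is at least $1/3$, we have $c=\log(1/\theta)$, so $n$ is the same size up to rounding. Remark 3 in Appendix B treats smaller values.

## VI. Conclusion

The guarantees of Turbo-Aggregate follow from interpolation and one binomial expansion, once the evaluation points are chosen by coin tosses. It would be interesting to find an explicit choice of points that works over every admissible field.

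## References

[1] J. So, B. Güler, and A. S. Avestimehr, "Turbo-Aggregate: Breaking the quadratic aggregation barrier in secure federated learning," *IEEE J. Sel. Areas Inf. Theory*, 2021. arXiv:2002.04156.

[2] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," in *ACM CCS*, 2017, pp. 1175–1191.

[3] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[4] K. S. Kedlaya and C. Umans, "Fast polynomial factorization and modular composition," *SIAM J. Comput.*, vol. 40, pp. 1767–1802, 2011.

[5] J. Bell, K. A. Bonawitz, A. Gascón, T. Lepoint, and M. Raykova, "Secure single-server aggregation with (poly)logarithmic overhead," in *ACM CCS*, 2020, pp. 1253–1269.

[6] T. Stevens, J. Near, and C. Skalka, "Secret sharing sharing for highly scalable secure aggregation," arXiv:2201.00864, 2022.

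[7] S. Kadhe, N. Rajaraman, O. O. Koyluoglu, and K. Ramchandran, "FastSecAgg: Scalable secure aggregation for privacy-preserving federated learning," arXiv:2009.11248, 2020.

[8] T. Jahani-Nezhad, M. A. Maddah-Ali, S. Li, and G. Caire, "SwiftAgg: Communication-efficient and dropout-resistant secure aggregation for federated learning with worst-case security guarantees," in *IEEE ISIT*, 2022. arXiv:2202.04169.

[9] V. Chvátal, "The tail of the hypergeometric distribution," *Discrete Math.*, vol. 25, pp. 285–287, 1979.

[10] A. Panconesi and A. Srinivasan, "Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds," *SIAM J. Comput.*, vol. 26, pp. 350–368, 1997.

[11] R. Impagliazzo and V. Kabanets, "Constructive proofs of concentration bounds," in *APPROX/RANDOM*, 2010, pp. 617–631.

[12] W. Mulzer, "Five proofs of Chernoff's bound with applications," arXiv:1801.03365, 2018.

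[13] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *J. Combin. Theory Ser. A*, vol. 47, pp. 124–133, 1988.

[14] M. Karchmer and A. Wigderson, "On span programs," in *Structure in Complexity Theory Conf.*, 1993, pp. 102–111.

[15] H. K. Maji, H. H. Nguyen, A. Paskin-Cherniavsky, T. Suad, and M. Wang, "Leakage-resilience of the Shamir secret-sharing scheme against physical-bit leakages," in *EUROCRYPT*, 2021.

## Appendix

### A. An Illustrative Example

This example shows why the evaluation points matter. It is not used in the proof.

Take a group of three over $\mathbb F_7$, with $\alpha=(1,2,4)$ and $\beta=(0,3,5)$. Since $\sum_j\alpha_j=\sum_j\alpha_j^2=0$, every polynomial $f$ of degree less than $3$ has mean $f(0)=f(\beta_1)$. The first member therefore receives $\mathbf x_i+\mathbf u_i$ from every sender $i$, and together with the server it learns $\mathbf x_i$. The same happens in a group of any size $k$ when the $\alpha_j$ are the $k$-th roots of unity and $\beta_1=0$. With $T$ colluders, the first member colludes with probability $T/N$, which does not tend to $0$.

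Now turn over the second member's coin, so that $\alpha=(1,3,4)$. The polynomial $h(t)=t(1-t)$ has mean $(0-6-12)/3=1$ and vanishes at both points of the first member. Adding multiples of $h$ changes the mean of $f$ arbitrarily while leaving that member's share fixed.

### B. Proof of Theorem 1

Consider a group $G_l$, where $l\in[L+1]$. Let it have size $k$, with $D$ dropouts and $X$ colluders, and put $m=\lfloor k/2\rfloor$. Call the group *good* if

- (a) $D<m$, and
- (b) $X<m$, and some scalar polynomial $h_l$ of degree less than $k$ has $M_l(h_l)=1$ and vanishes at both points of every colluder in $G_l$.

Let $\lambda=(1-\rho)/\rho$, so that $1<\lambda\le2$. We claim that
$$\mathbb P[\,G_l\text{ is not good}\mid\text{groups and dropouts}\,]\le\lambda^{D-m}+\lambda^{X-m}. \tag{4}$$

This is trivial if $D\ge m$ or $X\ge m$. Otherwise, choose $m-X$ honest members and fix the coins of all other members. Compare two different outcomes of the $m-X$ free coins. Some point $a$ is an $\alpha$ in the first outcome but not in the second. The chosen members and the colluders hold $2m\le k$ points, so interpolation gives a polynomial of degree less than $k$ that is $1$ at $a$ and $0$ at the other $2m-1$ points. Its means under the two outcomes differ by $1/k$. One of these means is nonzero, and for that outcome a multiple of the polynomial satisfies (b). Hence at most one of the $2^{m-X}$ outcomes violates (b). Since $2^{X-m}\le\lambda^{X-m}$, this proves (4).

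Next, let $Y$ be either $D$ or $X$. Any $s$ given positions in the group are all counted by $Y$ with probability at most $\rho^s$. Indeed, this probability is $p^s$ for dropouts, and it is at most $(T/N)^s$ for colluders, who are sampled without replacement. Expanding $\lambda^Y=(1+(\lambda-1))^Y$ gives
$$\mathbb E\,\lambda^Y=\sum_{s=0}^k(\lambda-1)^s\,\mathbb E\binom Ys\le\sum_{s=0}^k(\lambda-1)^s\binom ks\rho^s=(2-2\rho)^k=\lambda^{k/2}\theta^k .$$
Each term on the right of (4) therefore has expectation at most $\lambda^{k/2-m}\theta^k\le\sqrt2/N$. There are $L+1\le2N/n$ groups, so all of them are good with probability at least $1-6/n$. Fix a configuration in which they are.

*(Robustness guarantee)* By (a), more than $N/2\ge N_{L+1}$ users survive, so the final group consists of survivors. Also by (a), the survivors of each $G_l$ supply at least $N_l$ values of $g_l$, whose degree is less than $N_l$. Every interpolation therefore succeeds. Taking means in (2) and using (1) gives
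$$M_{l+1}(g_{l+1})=M_l(g_l)+\sum_{i\in\mathcal U_l}(\mathbf x_i+\mathbf u_i).$$
Summing over $l$ shows that the output (3) equals $\sum_{l\in[L]}\sum_{i\in\mathcal U_l}\mathbf x_i$.

*(Privacy guarantee)* Let $(\mathbf x_i)$ and $(\mathbf x_i')$ be two assignments of models that agree on the colluders and have the same sum over each $\mathcal U_l$. Keep the masks, and substitute
$$f_i'=f_i+(\mathbf x_i'-\mathbf x_i)\,h_{l+1}\qquad(i\in G_l,\ l\in[L]).$$
This translation maps the polynomials of mean $\mathbf x_i+\mathbf u_i$ bijectively onto those of mean $\mathbf x_i'+\mathbf u_i$. It thus turns a random run on $(\mathbf x_i)$ into a correctly distributed run on $(\mathbf x_i')$.

The colluders' own polynomials are unchanged. By (b), so are their shares of every $f_i$, whether or not user $i$ drops. Each sum $\sum_{i\in\mathcal U_l}f_i$ is unchanged, and hence by (2) so is every $g_l$. The two runs therefore give the same view, which proves the second sentence of part 2.

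A good group has at least $k-2(m-1)\ge2$ honest survivors. An honest survivor's model can thus be replaced by any vector, with another honest survivor of its group absorbing the difference. A dropped honest user's model enters no sum and can be replaced freely. The configuration is therefore private.

*(Aggregation overhead)* Each stage sends at most $4n^2$ messages of at most four vectors. Each participant performs at most two interpolations and $O(n)$ evaluations of polynomials of degree less than $2n$, along with $O(n)$ additions. Schoolbook arithmetic does this in $O(n^2)$ operations, so a stage costs $O(n^2)$. There are at most $2N/n$ stages, and the groups, coins and server masks cost a further $O(N)$. Hence $C=O(Nn)=O(N\log N)$. ∎

**Remark 3.** The constant $1/3$ in the definition of $\rho$ serves only to ensure $\lambda\le2$. If $q\ge KN_l$ for a fixed integer $K\ge2$, give the positions disjoint sets of $K$ points, and draw each $(\alpha_j,\beta_j)$ as a uniform pair of distinct points from its set. In the proof of (4), compare two outcomes of the chosen members' $\alpha$'s, and interpolate at these and at the colluders' points. The bound $2^{X-m}$ becomes $K^{X-m}$. Thus $1/3$ may be replaced by $1/(K+1)$, with failure probability at most $4\sqrt K/n$. Taking $K$ large enough recovers the group size of [1] for smaller positive rates as well.
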